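\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\mcr}{\mathcal{R}}
\newcommand{\mcd}{\mathcal{D}}
\newcommand{\mcb}{\mathcal{B}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\sat}{\mathrm{sat}}

\newtheorem{thm}{\noindent{\bf Theorem}}
\newtheorem{lem}{\noindent{\bf Lemma}}
\newtheorem{dfn}{\noindent{\bf Definition}}
\newtheorem{rmk}{\noindent{\bf Remark}}

\title{\LARGE \bf Trading Controller States for Disturbance Attenuation\\ in Robust Control Loops with a Learning Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper quantifies how much an outer-loop controller with $n$ states, such as an Echo State Network (ESN), can improve a robustly stabilized polynomial discrete-time system with $n_x$ states, a well-defined relative degree and a matched scalar disturbance. The disturbance obeys a known model up to a small error $\sigma$, and the residual is the worst-case ultimate bound on the output. Firstly, for a sinusoidal model of order $N\geq n+n_x$, it is shown that every continuous outer loop, however it is trained, leaves a residual of order at least $\sigma^{(n+n_x)/N}$. Then, a structured outer loop is constructed, which measures the plant state and has the same magnitude bound as the disturbance. Together, these results show that the least number of states achieving $\sigma^\beta$, for fixed $\beta\in(0,1)$ and small $\sigma$, lies between $\beta N-n_x$ and $\beta N+3\sqrt N+5$. Moreover, five states make the residual vanish with $\sigma$, whatever the value of $N$. For a low-frequency band, and $\beta$ below an explicit threshold, the least number of states is of order $\ln(1/\sigma)$. The Van der Pol system illustrates the bounds.
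\end{abstract}

\section{INTRODUCTION}

Recurrent neural networks (RNNs) can be placed safely in a feedback loop if their action is bounded and stability is left to a conventional controller. Banderchuk, Coutinho and Camponogara \cite{BCC23} follow this route for uncertain polynomial systems. A robust state feedback keeps the state in an ellipsoid for all bounded corrections and disturbances, and an Echo State Network (ESN) supplies a correction that counteracts the disturbance. In their example, $200$ neurons reduce the root mean square (RMS) output due to two sinusoids by $54.36\%$. They point out that ESNs have many states, and they suggest other RNNs and online learning as extensions. This raises the question of how much attenuation an outer loop with a given number of states can deliver, over all architectures and training methods.

The classical answer concerns exact rejection. By the internal model principle \cite{FW76}, a robust linear regulator must contain a copy of the disturbance generator, and hence $N$ states if the generator has order $N$. Nonlinear regulation is studied in \cite{IB90} and \cite{BAM23}, and \cite{SP26} shows that an exactly trained reservoir also embeds the generator. Several quantitative limits are available as well. For instance, \cite{FOB25} bounds the error with which a linear time-invariant RNN of given order reproduces a delay, and \cite{HGB21} bounds the description length of RNNs that learn linear systems. For nonlinear memories, the usual tool is the theory of continuous widths \cite{DHM89}, which shows that a ball in $\bbr^N$ cannot be accurately recovered from fewer than $N$ continuous measurements; see \cite{Q26} for a result of this type on recurrent states.

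These results suggest a threshold at $N$ states. However, a controller never has to recover $N$ samples at once, since it observes each sample before it must cancel the next one. In this paper, we show that the threshold gives way to a proportional law. If the disturbance obeys a sinusoidal model of order $N$ up to a small error $\sigma$, then about $\beta N$ states are necessary and sufficient for a worst-case ultimate bound $\sigma^\beta$ on the output. The lower bound holds for every outer loop with continuous update and output maps. The upper bound is attained by a structured controller, which is not an ESN, for matched scalar disturbances, measured plant state and a correction as large as the disturbance. To our knowledge, neither bound was previously known.

The proofs borrow several ideas. The lower bound combines Gromov's waist inequality \cite{G03,K17} with a volume count of the kind used in data-rate theorems \cite{NFZE07}; the waist inequality takes the place of the finite alphabet assumed there. The construction packs several samples into one number and unpacks them as they are observed. This device comes from source coding with feedforward \cite{P07}, the dual of the scheme in \cite{SK66}, and it is extended here to fractional packing ratios. The uncertain parameters are handled by a dense search in the spirit of \cite{M85}.

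Section~\ref{sec:ps} formulates the problems, and Section~\ref{sec:ir} collects the waist inequality and a reduction from control to prediction. The lower bound and the controller that nearly attains it are given in Section~\ref{sec:mr}. Section~\ref{sec:ie} revisits the example of \cite{BCC23}, and Section~\ref{sec:cr} lists what remains open.

\vskip 2mm

\noindent{\bf Notation:} $\bbz$ and $\bbr$ denote the integers and the reals. For a sequence $x[k]$, $x_+$ stands for $x[k+1]$. The symbols $\|\cdot\|_\infty$ and $\|\cdot\|_1$ denote the supremum and the sum of the absolute values of the entries of a vector or scalar sequence. The convolution is $(h*d)[k]=\sum_j h[j]d[k-j]$, and $\hat h$ is the Fourier transform of $h$. For $Q>0$, $\|x\|_Q:=(x^TQ^{-1}x)^{1/2}$. In $\bbr^N$, $\mcb^N$ is the closed Euclidean unit ball, $\vol$ is the Lebesgue measure and $\gamma_N$ is the standard Gaussian measure. Sums of sets are Minkowski sums, and $\sat$ is the projection of $\bbr$ onto $[-1,1]$.

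\section{PROBLEM STATEMENT}\label{sec:ps}

Consider a plant from the class of \cite{BCC23} with its robust loop $u_1=K(x)x$ already closed:
\begin{equation}\label{eq:sys}
\mathcal G:\left\{
\begin{aligned}
x_+&=F(x,\theta)+B(u_2+d)\\
y&=Cx
\end{aligned}\right.
\end{equation}
where $x\in\bbr^{n_x}$ is the state, $\theta$ is an unknown constant in a polytope $\Theta$, and $F$ is polynomial in $x$ and affine in $\theta$. The correction $u_2$, the disturbance $d$ and the output $y$ are scalar. The signals $u_2$ and $d$ have the same magnitude bound, which is normalized to one. We assume that:

\begin{itemize}
\item[A1)] There exist $Q>0$ and $\lambda\in(0,1)$ such that, with $\mcr:=\{x:\|x\|_Q\leq1\}$,
\[
x_+\in\mcr\quad\text{and}\quad\|F(x,\theta)\|_Q\leq\lambda\|x\|_Q
\]
for all $x\in\mcr$, $\theta\in\Theta$, $|u_2|\leq1$ and $|d|\leq1$.

\item[A2)] There exist an integer $\nu\geq1$, a constant $g\neq0$ and a polynomial $\psi$ such that, along every trajectory,
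\[
y[k+\nu]=\psi(x[k],\theta)+g\,(u_2[k]+d[k]).
\]
\end{itemize}

Assumption (A1) is certified by the linear matrix inequalities (LMIs) of \cite[Theorem~1]{BCC23}, with $\lambda=\sqrt{1-\mu}$ for the scalar $\mu$ used there. Assumption (A2) says that $y$ has relative degree $\nu$ with a constant gain.

An \emph{outer loop with $n$ states} is a system
\begin{equation}\label{eq:ctrl}
\left\{
\begin{aligned}
\xi[k+1]&=\varphi_k(\xi[k],x[k])\\
u_2[k]&=\kappa_k(\xi[k],x[k])\in[-1,1]
\end{aligned}\right.
\end{equation}
with a fixed $\xi[0]\in\bbr^n$ and continuous maps $\varphi_k$ and $\kappa_k$. No bound is placed on their gains or complexity.

A \emph{disturbance model} is a real sequence $h$ on $\bbz$ with $\|h\|_1=1$. For $\sigma\in(0,1]$, the admissible disturbances are
\begin{equation}\label{eq:D}
\mcd_\sigma:=\{d:\bbz\to\bbr\ :\ \|d\|_\infty\leq1,\ \|h*d\|_\infty\leq\sigma\}.
\end{equation}
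Thus, the nominal disturbances satisfy $h*d=0$, and $\sigma$ allows for a noise floor and for slowly drifting amplitudes and phases. Two models are considered, which correspond to the test and training signals of \cite{BCC23}:

\begin{itemize}
\item[D1)] \emph{Sinusoidal model of order $N\geq2$.} The real polynomial $\chi(z)=\sum_{j=0}^N\chi_jz^{N-j}$, with $\chi_0=1$, has $N$ distinct roots on the unit circle. Then $h[j]=\chi_j/\|\chi\|_1$ for $0\leq j\leq N$, and $h[j]=0$ otherwise.

\item[D2)] \emph{Low-frequency model of bandwidth $\Omega\in(0,1)$.} The zero set of $\hat h$ in $[-\pi,\pi]$ is $[-\Omega,\Omega]$.
\end{itemize}

The \emph{residual} of an outer loop is
\begin{equation}\label{eq:J}
J:=\sup_{\theta\in\Theta,\ x[0]\in\mcr,\ d\in\mcd_\sigma}\ \limsup_{k\to\infty}|y[k]|,
\end{equation}
and $J_n(\sigma)$ is its infimum over all outer loops with $n$ states. The outer loop may depend on $h$ and $\sigma$, but not on $\theta$. Notice that $J_n(\sigma)$ is nonincreasing in $n$. Also $J_n(\sigma)\geq|g|\sigma$, as is seen by taking $d[k]=\pm\sigma$ with the worse sign in (A2) at each step. The problems to be solved are the following:

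\begin{itemize}
\item {\bf Attenuation Problem:} bound $J_n(\sigma)$ from below and from above.

\item {\bf Dimension Problem:} for $\beta\in(0,1)$ and small $\sigma$, determine $n(\beta,\sigma):=\inf\{n:J_n(\sigma)\leq\sigma^\beta\}$.
\end{itemize}

\vskip 1mm

\begin{rmk}
The ESN-based controller of \cite{BCC23} has the form \eqref{eq:ctrl}, with $n$ counting its neurons and delay elements. The same is true of gated RNNs. Online learning with a continuous update is covered by including the adapted quantities in $\xi$.
\end{rmk}

\begin{rmk}
Continuity is what makes $n$ meaningful. Without it, one real state could store any finite number of samples rounded to precision $\sigma$.
\end{rmk}

\section{INSTRUMENTAL RESULTS}\label{sec:ir}

This section prepares one tool for the lower bound and one for the construction.

\subsection{Waist Inequality}

The following result is due to Gromov \cite{G03}; a self-contained proof is given in \cite[Theorem~1.1]{K17}.

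\begin{lem}{(Gaussian Waist Inequality)}\label{lem:waist}
Let $1\leq m\leq N$ and let $f:\bbr^N\to\bbr^m$ be continuous. Then, there exists $t\in\bbr^m$ such that
\[
\gamma_N\big(f^{-1}(t)+r\mcb^N\big)\geq\gamma_m(r\mcb^m),\quad\forall\ r>0.
\]
\end{lem}

\vskip 1mm

We transfer it to a cube by transporting the measure, as is done in \cite{K17}.

\begin{lem}{(Thick Fibers in a Cube)}\label{lem:cube}
Let $1\leq m\leq N$ and $0<\sigma\leq\rho$, and let $f:(-\rho,\rho)^N\to\bbr^m$ be continuous. Then, there exists $t\in\bbr^m$ such that
\begin{equation}\label{eq:cube}
\vol\Big(f^{-1}(t)+\big[-\tfrac\sigma2,\tfrac\sigma2\big]^N\Big)>(2\rho)^N\Big(\frac{\sigma}{3\rho\sqrt m}\Big)^m.
\end{equation}
\end{lem}

\begin{proof}
Let $\Phi$ be the standard normal distribution function, and let $\Gamma$ apply $s\mapsto\rho(2\Phi(s)-1)$ to each coordinate. Then $\Gamma$ is a homeomorphism of $\bbr^N$ onto the cube. It carries $\gamma_N$ to the normalized volume and has Lipschitz constant $2\rho/\sqrt{2\pi}$.

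Apply Lemma~\ref{lem:waist} to $f\circ\Gamma$ with $r=\sqrt{2\pi}\,\sigma/(4\rho)$. The image under $\Gamma$ of $(f\circ\Gamma)^{-1}(t)+r\mcb^N$ lies in $f^{-1}(t)+\frac\sigma2\mcb^N$. Hence, the left-hand side of \eqref{eq:cube} is at least $(2\rho)^N\gamma_m(r\mcb^m)$. Since $r\mcb^m$ contains a cube of side $2r/\sqrt m$,
\[
\gamma_m(r\mcb^m)\geq\frac{e^{-r^2/2}}{(2\pi)^{m/2}}\Big(\frac{2r}{\sqrt m}\Big)^m
=e^{-r^2/2}\Big(\frac{\sigma}{2\rho\sqrt m}\Big)^m.
\]
Finally, $e^{-r^2/2}\geq e^{-\pi/16}>2/3\geq(2/3)^m$.
\end{proof}

\subsection{From Prediction to Control}

\begin{dfn}{(Predictor)}\label{dfn:pred}
A predictor of order $q$ is a linear system
\[
\zeta[k+1]=E_k\zeta[k]+G_k\tilde d[k],\quad p[k]=H_k\zeta[k],
\]
with $\zeta\in\bbr^q$ and coefficients periodic in $k$. It has \emph{accuracy} $\varepsilon>0$ if there is an integer $M\geq1$ such that, for all $d\in\mcd_\sigma$, all $k$ and all values of $\zeta[k-M]$,
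\[
\max_{k-M\leq j<k}|\tilde d[j]-d[j]|\leq\sigma\ \ \Rightarrow\ \ |p[k]-d[k]|\leq\varepsilon.
\]
\end{dfn}

\vskip 1mm

A predictor needs the past disturbance to precision $\sigma$, which cannot be read off the plant while $\theta$ is unknown. The next lemma removes this difficulty at the cost of three states.

\begin{lem}{(Reduction to Prediction)}\label{lem:red}
Let (A1) and (A2) hold, and suppose that there is a predictor of order $q$ and accuracy $\varepsilon$. Then, there is a time-invariant outer loop with $q+3$ states whose residual satisfies
\[
J\leq c_0\varepsilon,\qquad c_0:=\frac{2\,(CQC^T)^{1/2}\|B\|_Q}{1-\lambda}.
\]
\end{lem}

\begin{proof}
By (A2), $B\neq0$; let $B^\dagger=B^T/(B^TB)$. By compactness, there are finitely many points $\theta_1,\theta_2,\ldots$ in $\Theta$ such that each $\theta\in\Theta$ has an index $l$ with
\begin{equation}\label{eq:net}
\big|B^\dagger\big(F(x,\theta)-F(x,\theta_l)\big)\big|\leq\sigma,\quad\forall\ x\in\mcr.
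\end{equation}
Let $\vartheta:\bbr\to\Theta$ be continuous and equal to $\theta_l$ on $[2l,2l+1]$ for every $l$. Put $\varepsilon_1=2\|B\|_Q\,\varepsilon/(1-\lambda)$, choose an integer $T\geq1$ with $\lambda^T\leq\varepsilon_1/2$, and let $\eta=1/(M+T+1)$.

At time $k$, the outer loop stores $\zeta[k-1]$, two scalars $r[k]$ and $s[k]$, and a clock equal to $k$ modulo the period of the predictor. All of them start at zero. It computes
\begin{align*}
\tilde d[k-1]&=B^\dagger x[k]-r[k],\\
\zeta[k]&=E_{k-1}\zeta[k-1]+G_{k-1}\tilde d[k-1],\\
u_2[k]&=-\sat(H_k\zeta[k]),\\
r[k+1]&=B^\dagger F\big(x[k],\vartheta(s[k])\big)+u_2[k],\\
s[k+1]&=s[k]+\eta\,\sat\big(\max\{0,\|x[k]\|_Q-\varepsilon_1\}\big).
\end{align*}
The coefficients and the clock update are extended from integer to real clock values by piecewise affine interpolation. This gives a continuous time-invariant system with $q+3$ states. By (A1), $x[k]\in\mcr$ for all $k\geq0$, and by \eqref{eq:sys},
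\begin{equation}\label{eq:rec}
\tilde d[k]-d[k]=B^\dagger\big(F(x[k],\theta)-F(x[k],\vartheta(s[k]))\big).
\end{equation}

Next, let $l$ satisfy \eqref{eq:net} for the true $\theta$. We claim that $s$ never exceeds $2l+1$. Otherwise, let $k_1$ be the first time with $s[k_1]\geq2l$, and $k_2$ the last time with $s[k_2]\leq2l+1$. The increments of $s$ lie in $[0,\eta]$, so that $\eta(k_2-k_1+2)>1$ and thus $k_2-k_1\geq M+T$.

For $k_1\leq k\leq k_2$, we have $\vartheta(s[k])=\theta_l$, and \eqref{eq:net} and \eqref{eq:rec} give $|\tilde d[k]-d[k]|\leq\sigma$. Since $|d[k]|\leq1$, saturation does not increase the prediction error. Hence $|u_2[k]+d[k]|\leq\varepsilon$ for $k_1+M\leq k\leq k_2$, and for these $k$
\[
\|x[k+1]\|_Q\leq\lambda\|x[k]\|_Q+\|B\|_Q\,\varepsilon.
\]
It follows that $\|x[k_2]\|_Q\leq\lambda^T+\varepsilon_1/2\leq\varepsilon_1$. Then $s[k_2+1]=s[k_2]$, which contradicts the choice of $k_2$.

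Therefore, $s$ is nondecreasing and bounded, and its increments tend to zero. This means that $\limsup_k\|x[k]\|_Q\leq\varepsilon_1$, and the result follows from $|y|\leq(CQC^T)^{1/2}\|x\|_Q$.
\end{proof}

\section{PERFORMANCE LIMITS AND CONTROL DESIGN}\label{sec:mr}

This section contains the main results. Firstly, a lower bound is derived for arbitrary outer loops. Then, a low-order outer loop is designed for sinusoidal models, and the two bounds are compared.

\subsection{Lower Bound}

The disturbance model enters only through the following property.

\begin{dfn}{(Free Window)}\label{dfn:win}
The model $h$ has a free window $(N,\rho)$, with $\rho>0$, if there is a linear map $z\mapsto d_z$ from $\bbr^N$ to real sequences on $\bbz$ such that $h*d_z=0$ and
\[
(d_z[0],\ldots,d_z[N-1])=z,\qquad\|d_z\|_\infty\leq\frac{\|z\|_\infty}{2\rho}.
\]
\end{dfn}

\vskip 1mm

Necessarily $\rho\leq1/2$. Under (D1), the solutions of $h*d=0$ are bounded and are parameterized by $N$ consecutive values. Hence, there is a free window $(N,\rho)$ with $\rho$ depending only on $\chi$.

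\vskip 1mm

\begin{thm}\label{thm:lower}
Consider system \eqref{eq:sys} satisfying (A2), and let $h$ have a free window $(N,\rho)$. Suppose that $m:=n+n_x\leq N$ and $0<\sigma\leq\rho$. Then, for every outer loop \eqref{eq:ctrl} with $n$ states, every $\theta\in\Theta$ and every $x[0]$, there exists $d\in\mcd_\sigma$ such that
\begin{equation}\label{eq:lower}
\limsup_{k\to\infty}|y[k]|\ \geq\ |g|\,\rho\,\Big(\frac{\sigma}{3\rho\sqrt m}\Big)^{m/N}.
\end{equation}
\end{thm}

\begin{proof}
Firstly, we describe a family of admissible disturbances. By dominated convergence, there is an integer $T\geq N$ with
\begin{equation}\label{eq:T}
\sum_{j\in\bbz}|h[j]|\min\{1,|j|/T\}\leq\sigma/2.
\end{equation}
For $i\geq0$, call $4iT\leq k<4(i+1)T$ the $i$-th episode, and let $k_i=(4i+2)T$. Given $z_i\in(-\rho,\rho)^N$, define on this episode
\begin{align*}
w[k]&=\min\{1,\ 2-|k-k_i|/T\},\\
\bar d[k]&=w[k]\,d_{z_i}[k-k_i],
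\end{align*}
and let $w[k]=\bar d[k]=0$ for $k<0$. The sequence $w$ takes values in $[0,1]$, is $(1/T)$-Lipschitz and vanishes at the multiples of $4T$. Let $v$ be any sequence with $\|v\|_\infty\leq\sigma/2$ that vanishes outside the windows $k_i\leq k<k_i+N$, and put $d=\bar d+v$. Since $\|d_{z_i}\|_\infty\leq1/2$, we have $\|d\|_\infty\leq1$.

For $k$ in the $i$-th episode and any $j\in\bbz$,
\begin{equation}\label{eq:ramp}
\big|\bar d[k-j]-w[k]\,d_{z_i}[k-j-k_i]\big|\leq\min\{1,|j|/T\}.
\end{equation}
Indeed, if $k-j$ lies in the same episode, the left-hand side is at most $|w[k-j]-w[k]|/2$. If not, it is at most $(w[k-j]+w[k])/2$, and $w$ has a zero between $k-j$ and $k$. For $k<0$, \eqref{eq:ramp} holds with the second term omitted. Now multiply by $|h[j]|$, sum over $j$, and use $h*d_{z_i}=0$ and \eqref{eq:T}. This gives $\|h*\bar d\|_\infty\leq\sigma/2$. As $\|h*v\|_\infty\leq\sigma/2$, it follows that $d\in\mcd_\sigma$ for all choices of the $z_i$ and of $v$.

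Next, these choices are made one episode at a time. Let $\varepsilon$ be the right-hand side of \eqref{eq:lower}, and suppose that the episodes before the $i$-th are fixed. The closed-loop state
\[
f(z_i):=(x[k_i],\xi[k_i])\in\bbr^m
\]
is a continuous function of $z_i$. It does not depend on the vector $v_i=(v[k_i],\ldots,v[k_i+N-1])$. By Lemma~\ref{lem:cube}, there is $t\in\bbr^m$ such that the set $\mathcal P:=f^{-1}(t)+[-\frac\sigma2,\frac\sigma2]^N$ satisfies
\begin{equation}\label{eq:P}
\vol(\mathcal P)>(2\rho)^N\Big(\frac{\sigma}{3\rho\sqrt m}\Big)^m=\Big(\frac{2\varepsilon}{|g|}\Big)^N.
\end{equation}

Now, start the closed loop from the state $t$ at time $k_i$, and apply arbitrary disturbance values $\delta=(\delta_0,\ldots,\delta_{N-1})$. By (A2),
\[
y[k_i+\nu+j]=g\,\delta_j+\psi_j(\delta_0,\ldots,\delta_{j-1}),\quad0\leq j<N,
\]
with continuous functions $\psi_j$. Let $\mathcal S$ be the set of $\delta\in\bbr^N$ for which all these outputs have magnitude at most $\varepsilon$. The $j$-th condition confines $\delta_j$ to an interval of length $2\varepsilon/|g|$ determined by the preceding coordinates. By Fubini's theorem, $\vol(\mathcal S)=(2\varepsilon/|g|)^N$.

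In view of \eqref{eq:P}, there is $\delta\in\mathcal P\setminus\mathcal S$. Write $\delta=z_i+v_i$ with $f(z_i)=t$ and $\|v_i\|_\infty\leq\sigma/2$. With this choice, the closed-loop state at time $k_i$ is $t$, and the next $N$ disturbance values are $\delta$, because $w=1$ on the window. Hence $|y[k_i+\nu+j]|>\varepsilon$ for some $0\leq j<N$. Since this happens for every $i$, \eqref{eq:lower} follows.
\end{proof}

\vskip 1mm

\begin{rmk}
The proof uses neither the bound on $u_2$ nor the uncertainty in $\theta$. It only needs $y[k+\nu]-g\,d[k]$ to be a continuous function of the closed-loop state at time $k$. This holds with $\nu=1$ for every plant in \cite{BCC23}, matched or not, if $y=B_d^Tx$ for a nonzero column $B_d$ of the disturbance matrix and the other disturbance channels are set to zero. The same exponent therefore limits the ultimate bound on the state for all these plants.
\end{rmk}

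\subsection{Low-Order Control Design}

To see how \eqref{eq:lower} can be approached, let $\tau=\sigma^{1/a}$ for an integer $a\geq1$, and suppose that a single state holds
\[
d[k]+\tau d[k+1]+\cdots+\tau^{a-1}d[k+a-1]
\]
up to an error of order $\sigma$. This number predicts $d[k]$ with an error of order $\tau$. Once $d[k]$ has been observed, subtracting it and dividing by $\tau$ gives a prediction of $d[k+1]$, and so on, as in \cite{P07}. The initial error grows to order $\sigma\tau^{1-a}=\tau$ by the last step, after which the state is discarded. The next result uses $b$ states for every $a$ samples.

\vskip 1mm

\begin{thm}\label{thm:upper}
Consider system \eqref{eq:sys} satisfying (A1) and (A2), with the model (D1). Let $1\leq b\leq a$ be integers and
\begin{equation}\label{eq:n}
n=b\Big(\Big\lceil\frac{N-1}{a}\Big\rceil+1\Big)+3.
\end{equation}
Then, for every $\sigma\in(0,1]$, there is a time-invariant outer loop with $n$ states and residual $J\leq c\,\sigma^{b/a}$, where $c$ does not depend on $\sigma$. In particular, $J_5(\sigma)\leq c\,\sigma^{1/(N-1)}$.
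\end{thm}

\begin{proof}
By Lemma~\ref{lem:red}, it suffices to construct a predictor of order $n-3$ whose accuracy is a constant multiple of $\tau^b$, where $\tau=\sigma^{1/a}$.

Firstly, divide time into blocks $k_0\leq k<k_0+a$, with $k_0$ a multiple of $a$. For a given block, let $e_j=\tilde d[k_0+j]$ for $-N\leq j<0$, and extrapolate by
\[
e_j=-\sum_{l=1}^N\chi_le_{j-l},\quad0\leq j<a.
\]
Each $e_j$ is a fixed linear combination of the $N$ inputs preceding the block. To the block, assign a bank of $b$ states whose values at time $k_0+i$, $0\leq i<a$, are
\begin{equation}\label{eq:bank}
\zeta_l=\sum_{j=0}^{a-1}j^l\tau^je_j-\sum_{j=0}^{i-1}j^l\tau^j\tilde d[k_0+j],\quad0\leq l<b,
\end{equation}
with $0^0=1$.

The $e_j$ need not be stored. Each $\zeta_l$ is a running sum of the inputs $\tilde d[k_0-N],\tilde d[k_0-N+1],\ldots$, with weights that depend only on the position relative to $k_0$. The bank is overwritten by the first term at time $k_0-N+1$ and is last read at time $k_0+a-1$, so it is occupied for $N+a-1$ instants. Let $P=\lceil(N-1)/a\rceil+1$. Since $Pa\geq N+a-1$, all blocks can be served by $P$ banks in rotation. This defines a linear system of order $bP=n-3$ and period $Pa$.

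Next, for $0\leq i<a$, let $\pi_i$ be the polynomial of degree less than $b$ with
\begin{equation}\label{eq:pi}
\pi_i(i)=1,\qquad\pi_i\big((i+l)\bmod a\big)=0,\quad1\leq l<b.
\end{equation}
These $b$ nodes are distinct, because $b\leq a$. Combining the states \eqref{eq:bank} with the coefficients of $\tau^{-i}\pi_i$ gives the prediction
\begin{multline}\label{eq:p}
p[k_0+i]=e_i+\sum_{j=i+1}^{a-1}\pi_i(j)\,\tau^{j-i}e_j\\
+\sum_{j=0}^{i-1}\pi_i(j)\,\tau^{j-i}\big(e_j-\tilde d[k_0+j]\big).
\end{multline}

Finally, take $M=N+a$. Let $d\in\mcd_\sigma$, and suppose that $|\tilde d-d|\leq\sigma$ at the $M$ instants preceding $k_0+i$. The differences $e_j-d[k_0+j]$ satisfy the recurrence defined by $\chi$, with initial values bounded by $\sigma$ and a forcing term bounded by $\|\chi\|_1\sigma$. Hence
\[
|e_j-d[k_0+j]|\leq c_1\sigma,\quad0\leq j<a,
\]
where $c_1$ depends only on $\chi$ and $a$. The three parts of \eqref{eq:p} are then estimated as follows:
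\begin{itemize}
\item The first differs from $d[k_0+i]$ by at most $c_1\sigma\leq c_1\tau^b$.

\item If $j>i$ and $\pi_i(j)\neq0$, then $j-i\geq b$ by \eqref{eq:pi}. Thus $\tau^{j-i}|e_j|\leq(1+c_1)\tau^b$.

\item If $j<i$ and $\pi_i(j)\neq0$, then $j-i+a\geq b$ by \eqref{eq:pi}. Since $\sigma=\tau^a$, this gives
\[
\tau^{j-i}|e_j-\tilde d[k_0+j]|\leq(1+c_1)\tau^{j-i+a}\leq(1+c_1)\tau^b.
\]
\end{itemize}
The predictor therefore has accuracy
\[
\varepsilon=(1+c_1)\,\tau^b\max_{0\leq i<a}\sum_{j=0}^{a-1}|\pi_i(j)|,
\]
and the $\pi_i$ do not depend on $\sigma$. The last statement of the theorem is the case $a=N-1$, $b=1$.
\end{proof}

\vskip 1mm

\begin{rmk}
Linear time-invariant designs do have a threshold. Suppose that the plant and the (unsaturated) outer loop are linear and time-invariant, with an asymptotically stable closed loop of order $m<N$. The transfer function from $d$ to $y$ has a monic denominator bounded by $2^m$ on the unit circle. Its numerator has degree less than $N$ and leading coefficient $g$. The largest magnitude at the roots of $\chi$ is a norm on polynomials of degree less than $N$. Hence, the gain at one of the $N$ frequencies is at least $c_\chi2^{-m}|g|$, with $c_\chi>0$ depending only on $\chi$, and the residual does not vanish with $\sigma$.
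\end{rmk}

\begin{rmk}
Theorem~\ref{thm:upper} is an existence result. Its controller has gains of order $\tau^{1-a}$, and no bound is claimed on the duration of the search for $\theta$. The plant state stays in $\mcr$ throughout, even for disturbances with $\|d\|_\infty\leq1$ that violate the model.
\end{rmk}

\subsection{Least Number of States}

\begin{thm}\label{thm:dim}
Consider system \eqref{eq:sys} satisfying (A1) and (A2), and fix $\beta\in(0,1)$.
\begin{itemize}
\item[(i)] For the model (D1) and all sufficiently small $\sigma$,
\begin{equation}\label{eq:dimT}
\beta N-n_x\ \leq\ n(\beta,\sigma)\ \leq\ \beta N+3\sqrt N+5.
\end{equation}

\item[(ii)] For the model (D2),
\begin{equation}\label{eq:dimB1}
\liminf_{\sigma\to0}\frac{n(\beta,\sigma)}{\ln(1/\sigma)}\geq\frac{(1-\sqrt{1-\beta})^2}{\ln(2e/\sin\Omega)}.
\end{equation}
If, in addition, $\beta<\ln(1/\Omega)/\ln(2/\Omega)$, then
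\begin{equation}\label{eq:dimB2}
\limsup_{\sigma\to0}\frac{n(\beta,\sigma)}{\ln(1/\sigma)}\leq\frac{\beta}{\ln(1/\Omega)}.
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
Firstly, consider (D1). For each of the finitely many $n$ with $n+n_x<\beta N$, the exponent in \eqref{eq:lower} is less than $\beta$, so that $J_n(\sigma)>\sigma^\beta$ for small $\sigma$. For the upper bound, apply Theorem~\ref{thm:upper} with $a=\lceil\sqrt N\rceil$ and $b=\lfloor\beta a\rfloor+1\leq a$. As $b/a>\beta$, the residual is at most $\sigma^\beta$ for small $\sigma$. The number of states is at most
\[
\frac{bN}{a}+2b+3\leq\beta N+\frac Na+2a+3\leq\beta N+3\sqrt N+5.
\]

Next, consider (D2), and let $L=\ln(2e/\sin\Omega)$. For any integer $N\geq2$, put $\alpha=\Omega/(N-1)$ and
\[
d_z[k]=\sum_{j=0}^{N-1}z_j\prod_{\substack{0\leq i<N\\ i\neq j}}\frac{\sin(\alpha(k-i))}{\sin(\alpha(j-i))}.
\]
This sequence interpolates $z$. It is a finite sum of sinusoids with frequencies in $[-\Omega,\Omega]$, so $h*d_z=0$. By concavity, $|\sin(\alpha(j-i))|\geq|j-i|\sin\Omega/(N-1)$, and hence
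\[
\|d_z\|_\infty\leq\Big(\frac{N-1}{\sin\Omega}\Big)^{N-1}\frac{2^{N-1}}{(N-1)!}\|z\|_\infty\leq e^{L(N-1)}\|z\|_\infty.
\]
Thus, $h$ has a free window $(N,\rho)$ with $\rho=\frac12e^{-L(N-1)}$.

Now, fix $0<\omega<1-\sqrt{1-\beta}$, write $S=\ln(1/\sigma)$, and take
\[
n=\lfloor\omega^2S/L\rfloor,\qquad N=\lceil\omega S/L\rceil.
\]
As $\sigma\to0$, we have $m/N\to\omega$, $\rho=\sigma^{\omega+o(1)}$ and $\sqrt m=\sigma^{o(1)}$. In particular, $m\leq N$ and $\sigma\leq\rho$ for small $\sigma$. Theorem~\ref{thm:lower} gives
\[
J_n(\sigma)\geq\sigma^{\omega+(1-\omega)\omega+o(1)}=\sigma^{1-(1-\omega)^2+o(1)},
\]
which exceeds $\sigma^\beta$ for small $\sigma$. Letting $\omega\uparrow1-\sqrt{1-\beta}$ proves \eqref{eq:dimB1}.

Finally, \eqref{eq:dimB2} is obtained from the classical finite-difference predictor for band-limited signals; see, e.g., \cite{B72}. Let $\Delta$ be the backward difference. Then $p[k]=\tilde d[k]-(\Delta^q\tilde d)[k]$ depends only on the $q$ inputs preceding time $k$. It defines a predictor of order $q$, whose error in Definition~\ref{dfn:pred}, with $M=q$, is at most $\|\Delta^qd\|_\infty+2^q\sigma$.

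Choose $\Omega'\in(\Omega,1)$ and $\beta'>\beta$ with $\beta'<\ln(1/\Omega')/\ln(2/\Omega')$. Let $\ell$ be a real Schwartz function whose Fourier transform is supported in $[-\Omega',\Omega']$ and equals one near $[-\Omega,\Omega]$. Its restriction to $\bbz$ has the same transform $\hat\ell$ on $[-\pi,\pi]$. Since $\hat h$ does not vanish on the support of $1-\hat\ell$, Wiener's lemma gives a summable sequence $h'$ with transform $(1-\hat\ell)/\hat h$, extended by zero on $[-\Omega,\Omega]$. Thus
\[
d=\ell*d+h'*(h*d).
\]
For $d\in\mcd_\sigma$, the second term is bounded by $\|h'\|_1\sigma$. The first term consists of samples of the function $t\mapsto\sum_j\ell(t-j)d[j]$, which has spectrum in $[-\Omega',\Omega']$ and is bounded on $\bbr$ by a constant $c_2$ depending only on $\ell$. By Bernstein's inequality, its $q$-th derivative is bounded by $c_2(\Omega')^q$, and so is its $q$-th difference. The predictor therefore has accuracy
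\[
\varepsilon=c_2(\Omega')^q+(1+\|h'\|_1)\,2^q\sigma.
\]
For $q=\lceil\beta'S/\ln(1/\Omega')\rceil$, we have $(\Omega')^q\leq\sigma^{\beta'}$ and $2^q\sigma\leq2\sigma^{\beta'}$. By Lemma~\ref{lem:red}, $n(\beta,\sigma)\leq q+3$ for small $\sigma$. Letting $\Omega'\downarrow\Omega$ and $\beta'\downarrow\beta$ completes the proof.
\end{proof}

\vskip 1mm

Notice that, for a residual of order $\sigma^{1/a}$ under (D1), the gap does not grow with $N$. Theorem~\ref{thm:lower} requires at least $N/a-n_x$ states, and Theorem~\ref{thm:upper} uses fewer than $N/a+5$.

\section{ILLUSTRATIVE EXAMPLE}\label{sec:ie}

Consider the design model of \cite{BCC23}, which is the Euler discretization, with $T_s=0.1$~s, of a Van der Pol oscillator followed by an integrator. With $u_2$ and $d$ normalized by their common bound $1/\sqrt2$, it reads
\begin{equation*}
\left\{
\begin{aligned}
x_{1+}&=x_1+T_sx_2\\
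x_{2+}&=x_2+T_s\Big(\theta(1-x_1^2)x_2-x_1+u_1+\frac{u_2+d}{\sqrt2}\Big)\\
x_{3+}&=x_3+T_sx_1\\
y&=x_1
\end{aligned}\right.
\end{equation*}
Let $u_1=K(x)x$ be any feedback that satisfies the LMIs of \cite{BCC23} on $\Theta$, so that (A1) holds. Assumption (A2) holds with $\nu=2$ and $g=T_s^2/\sqrt2$.

The sampled test signal of \cite{BCC23} is $d[k]=\frac12(\sin0.1k+\sin0.2k)$. It belongs to $\mcd_\sigma$ for every $\sigma$, for a model (D1) of order $N=4$. By Theorem~\ref{thm:upper}, five states give a residual of order $\sigma^{1/3}$. Seven states ($a=b=1$) give order $\sigma$, which no number of states can improve. Thus, on the design model, the ultimate bound due to this signal can be made arbitrarily small with far fewer than $200$ states. The figure of $54.36\%$ in \cite{BCC23} refers to the RMS output in a simulation of the continuous-time plant, so it is not the same measure.

The trade-off becomes visible when more harmonics are allowed. Let $\chi(z)=z^{64}-1$, so that the nominal disturbances are all the waveforms of period $6.4$~s. Periodic extension gives a free window $(64,1/2)$. For $n\leq61$ and $\sigma\leq1/2$, Theorem~\ref{thm:lower} yields
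\[
J_n(\sigma)\geq\frac{T_s^2}{2\sqrt2}\Big(\frac{2\sigma}{3\sqrt{n+3}}\Big)^{(n+3)/64}.
\]
Table~\ref{tab:ex} compares this exponent with those attained in Theorem~\ref{thm:upper}. The limit in the last row comes from $J_n(\sigma)\geq|g|\sigma$.

\begin{table}[htbp]
\caption{Exponent of $\sigma$ in the residual for period $N=64$.}\label{tab:ex}
\begin{center}
\begin{tabular}{cccc}
\hline
States $n$ & $(a,b)$ & Attained & Upper limit\\
\hline
$5$ & $(63,1)$ & $1/63$ & $8/64$\\
$11$ & $(9,1)$ & $1/9$ & $14/64$\\
$25$ & $(3,1)$ & $1/3$ & $28/64$\\
$36$ & $(2,1)$ & $1/2$ & $39/64$\\
$47$ & $(3,2)$ & $2/3$ & $50/64$\\
$67$ & $(1,1)$ & $1$ & $1$\\
\hline
\end{tabular}
\end{center}
\end{table}

Finally, let the nominal disturbances fill the band up to $2$~rad/s, that is, take (D2) with $\Omega=0.2$. By Theorem~\ref{thm:dim}, for small $\sigma$, the least number of states that achieves the residual $\sigma^{2/3}$ lies between $0.053\ln(1/\sigma)$ and $0.415\ln(1/\sigma)$.

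\section{CONCLUDING REMARKS}\label{sec:cr}

This paper has related the number of states of a continuous outer loop to the worst-case ultimate bound that it can enforce on a robustly stabilized plant with a matched scalar disturbance. Firstly, the waist inequality gave a lower bound that is independent of the architecture, the gains and the training. Secondly, a structured controller showed that, for sinusoidal models of order $N$ with a small error $\sigma$, the residual $\sigma^\beta$ costs $\beta N$ states up to a term of order $\sqrt N+n_x$.

Several questions remain open. It is not known whether the $\sqrt N$ term in \eqref{eq:dimT} can be removed, or whether a randomly generated ESN can approach the exponent of Theorem~\ref{thm:upper} with fewer than $N$ states. For low-frequency models, the constants in \eqref{eq:dimB1} and \eqref{eq:dimB2} differ, and the results do not decide whether $J_n(\sigma)\to0$ for some fixed $n$. Moreover, the disturbance in Theorem~\ref{thm:lower} forces large outputs only at sparse instants, so a comparable limit for the long-run RMS output would need a further argument.

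\end{document}
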